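# Learned Inner-product Kernels are Asymptotically Equivalent to Fixed Kernels until They Have Order $n$ Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed function $f$, the spectrum of the kernel matrix $\{f(x_i^{\mathsf T}x_j/\sqrt p)/\sqrt p\}$ of a two-class Gaussian mixture depends on $f$ through only three numbers, when the sample size $n$ and the dimension $p$ grow proportionally. This article asks whether that remains true when $f$ is chosen after seeing the data. We prove that, simultaneously for all $f$ in a $d$-parameter family of possibly discontinuous functions, the kernel matrix is an explicit low-rank matrix plus a matrix with $O(d/n)$ eigenvalues away from the predicted support. The three-number description therefore survives any tuning with $d=o(n)$, and the eigenvalue distribution survives any tuning with $d=o(n^2)$. Binary kernels show that all three statements are sharp. When $p/n$ has a limit greater than one, we also find the exact point at which a binary look-up table fitted to arbitrary labels makes spectral clustering recover those labels from pure noise: $d=\pi n/4$.

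## 1 Introduction

Liao and Couillet [LC19] studied inner-product kernel matrices of high dimensional mixtures. They concluded that spectral clustering depends on the kernel function $f$ only through two Hermite coefficients $a_1,a_2$ and a variance $\nu$, so that a complicated $f$ can be replaced by a cheap quantized one.

In that analysis $f$ is fixed before the data are drawn. In practice, quantization levels, thresholds and mixing weights are tuned on the sample itself, for instance by kernel-target alignment [CSEK01, CMR12]. Does tuning do anything more than select a triple $(a_1,a_2,\nu)$? If it does, how many parameters are needed? We show that the answer is governed by one rule: *each eigenvalue that the three-parameter theory does not predict costs order $n$ parameters.*

Earlier spectral results concern kernels chosen independently of the data. The limiting eigenvalue distribution was found by Cheng and Singer [CS13] and extended in [DV13, LY22, DLMY23]. Convergence of the norm is known for polynomial kernels and odd $C^1$ kernels [FM19], and for a class of analytic kernels [KNH24]. A deterministic equivalent for quantized kernels is given in [LCM21]. Norm bounds are available for Lipschitz kernels [AR21] and, up to logarithms, for discontinuous ones [KRM25, FZ26]. Closest to our question in spirit is [SB06], where the ratio $d/n$ controls the generalization of support vector machines with learned positive definite kernels. That work does not locate eigenvalues.

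Uniformity in $f$ requires much more than convergence. We prove that $k$ unexpected eigenvalues occur with probability at most $e^{-\gamma kn}$, on an event that does not depend on $f$, however fast $f$ oscillates. The speeds $n$ and $n^2$ are familiar for Wigner matrices [AKV02, GZ00], but the entries of a kernel matrix are dependent, and for $p<n$ the underlying inner products do not even have a joint density. Our proof combines a Hanson–Wright inequality for rough functions of Gaussian vectors with a cavity argument that removes a positive fraction of the sample at a time.

Section 2 sets up the model. Section 3 states the uniform equivalence and explains the idea of its proof. Section 4 applies it to binary kernels and shows where it breaks down, and Section 5 lists what remains open. All proofs are in the appendices.

*Notations.* For a matrix $A$, $\|A\|$ and $\|A\|_F$ are the operator and Frobenius norms. Its eigenvalues $\lambda_k(A)$ and singular values $\sigma_k(A)$ are in decreasing order, and $\|A\|_{(k)}=\sum_{i\le k}\sigma_i(A)$. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the operator norm. We write $\xi\sim\mathcal N(0,1)$.

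## 2 System model and preliminaries

### 2.1 Basic setting

The indices $1,\dots,n$ are split into classes $\mathcal C_1,\mathcal C_2$ of sizes $n_1,n_2$, and
$$x_i=\mu_a+(I_p+E_a)^{1/2}z_i\qquad(i\in\mathcal C_a),$$
with independent $z_i\sim\mathcal N(0,I_p)$. The *null model* is $\mu_a=0$, $E_a=0$. We use the growth rates of [LC19].

**Assumption 1.** As $n\to\infty$, $c=p/n\to\bar c\in(0,\infty)$, $\|\mu_a\|=O(1)$, $\|E_a\|=O(p^{-1/4})$ and $|\operatorname{tr}E_a|=O(\sqrt p)$.

The kernel matrix is
$$K(f)=\big\{\delta_{i\ne j}\,f(x_i^{\mathsf T}x_j/\sqrt p)/\sqrt p\big\}_{i,j=1}^n .$$

### 2.2 Families of kernels

Let $\mathcal V$ be the space of Borel functions with $\mathbb Ef(\xi)=0$ and
$$\|f\|_*=\sup_{s,t}\frac{|f(s)-f(t)|}{1+|s-t|}<\infty .$$
After centering, it contains every sum of a bounded function and a Lipschitz function.

**Assumption 2 (at most $d$ parameters).** The kernel is selected, by any rule, from a deterministic set $\mathcal F_n\subset\{f\in\mathcal V:\|f\|_*\le C_0\}$, with $C_0$ fixed. This set is covered by at most $e^d$ linear subspaces of $\mathcal V$ of dimension at most $d$, where $d=d_n\ge1$.

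Examples are dictionaries of $e^d$ kernels, combinations of $d$ base kernels, and look-up tables with $d$ entries. Step functions with $q$ thresholds chosen from a grid of polynomial size have $d=O(q\log n)$.

### 2.3 The limiting spectrum

For $f\in\mathcal V$ put
$$a_1=\mathbb E[\xi f(\xi)],\qquad a_2=\mathbb E[\xi^2f(\xi)]/\sqrt2,\qquad \nu=\mathbb Ef(\xi)^2,\qquad \nu_1=\nu-a_1^2 .$$
By [CS13], for $\zeta\in\mathbb C^+$ the equation
$$-\frac1m=\zeta+\frac{a_1^2\tilde m+\nu_1m}{c},\qquad \tilde m=\frac{cm}{c+a_1m},\tag{1}$$
has a unique solution $m=m(\zeta)\in\mathbb C^+$. It is the Stieltjes transform of a probability measure $\mathcal L_f$. This measure is the free convolution of a rescaled, centered Marčenko–Pastur law and a semicircle law [FM19, Proposition 1.2]. In particular its support lies in $[-C\sqrt\nu,C\sqrt\nu]$.

## 3 Theoretical results

We first remove an explicit low-rank part from $K(f)$ and bound, for one $f$, the probability that the remainder misbehaves. That probability is small enough to allow a union bound over a whole family.

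### 3.1 The cost of an outlier for one kernel

Let $Z=[z_1,\dots,z_n]$, $Y=Z^{\mathsf T}Z/p$ and $M=[\mu_1,\mu_2]$. Let $J\in\mathbb R^{n\times2}$ have the class indicators as its columns. Put
$$\phi_i=2(\|z_i\|-\mathbb E\|z_i\|),\qquad D_{ab}=\operatorname{tr}(E_a+E_b+E_aE_b)/\sqrt p .$$
Define $H(f)$ by $K(f)=H(f)+U\Lambda U^{\mathsf T}$, where
$$U=\frac{[\,J,\ Z^{\mathsf T}M,\ \phi\,]}{\sqrt p}\in\mathbb R^{n\times5},\qquad
\Lambda=\begin{pmatrix}a_1M^{\mathsf T}M+\frac{a_2}{\sqrt2}D&a_1I_2&\frac{a_2}{\sqrt2}\mathbf 1_2\\ a_1I_2&0&0\\ \frac{a_2}{\sqrt2}\mathbf 1_2^{\mathsf T}&0&0\end{pmatrix}.$$
The matrix $U\Lambda U^{\mathsf T}$ has rank at most four. It combines the information matrix of [LC19], normalized as in Proposition 2 there, with the norm fluctuation term of [FM19]. Note that $H(f)$ is linear in $f$.

Let $\operatorname{Out}_\varepsilon(f)$ be the number of eigenvalues of $H(f)$ at distance more than $\varepsilon$ from $\operatorname{supp}\mathcal L_f$. Finally, put
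$$R=(H(f)-\zeta)^{-1},\qquad \Gamma(\zeta)=\frac1c\operatorname{diag}\Big(\frac{n_1}nm,\ \frac{n_2}nm,\ \tilde m\,M^{\mathsf T}M,\ 2m\Big).$$

**Proposition 1.** *Under Assumption 1 there are events $\Omega=\Omega_n$, not depending on $f$ and holding almost surely for all large $n$, with the following property. For every $\varepsilon>0$ and $\zeta\in\mathbb C^+$ there are $\gamma>0$ and $n_0$ such that, for all $n\ge n_0$, all $k\ge1$ and all $f\in\mathcal V$ with $\|f\|_*\le C_0$:*

*(i)* $\mathbb P\big(\Omega,\ |\tfrac1n\operatorname{tr}R-m|+|\tfrac1n\operatorname{tr}YR-\tilde m|>\varepsilon\big)\le e^{-\gamma n^2}$;

*(ii)* $\mathbb P\big(\Omega,\ \operatorname{Out}_\varepsilon(f)\ge k\big)\le e^{-\gamma kn}$;

*(iii)* $\mathbb P\big(\Omega,\ \|U^{\mathsf T}RU-\Gamma\|>\varepsilon\big)\le e^{-\gamma n}$.

The idea behind (ii) is simplest when $a_1=0$. Suppose $v$ is a unit eigenvector whose eigenvalue lies outside the support, and delete a block $S$ of $\delta n$ points. Then $v$ is close to the span of the outlying eigenvectors of the remaining matrix. By (i), that span has dimension much smaller than $\delta n$, and it is independent of the deleted points. A law of large numbers therefore holds uniformly on it and gives $\|v_S\|^2\approx\delta m^2\nu/c$. Summing over the blocks gives $m^2\nu/c\approx1$. This equation holds at the edges of the spectrum and fails outside it.

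### 3.2 Equivalence for learned kernels

**Theorem 1.** *Under Assumptions 1–2, for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, almost surely, for all large $n$,*
$$\sup_{f\in\mathcal F_n}\operatorname{Out}_\varepsilon(f)\le C_\varepsilon\,\frac dn .$$
*If $d=o(n^2)$, then for every $\zeta\in\mathbb C^+$, almost surely,*
$$\sup_{f\in\mathcal F_n}\Big|\frac1n\operatorname{tr}(K(f)-\zeta)^{-1}-m(\zeta)\Big|\to0 .$$

Since $\operatorname{Out}_\varepsilon$ is an integer, it vanishes when $d=o(n)$. All isolated eigenvalues then come from $U\Lambda U^{\mathsf T}$ and can be computed.

**Theorem 2 (three parameters suffice).** *Let Assumptions 1–2 hold with $d=o(n)$, and let $n_1/n$, $M^{\mathsf T}M$ and $D$ converge. Almost surely, the following holds for every choice of $\hat f_n\in\mathcal F_n$, along every subsequence on which its parameters $(a_1,a_2,\nu)$ converge.*

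*Write $\mathcal L,\Lambda,\Gamma$ for the limiting objects and $\Delta=\det(I_5+\Lambda\Gamma)$. Let $\mathcal I$ be a compact interval, disjoint from $\operatorname{supp}\mathcal L$, whose endpoints are not zeros of $\Delta$. Then, for large $n$, the number of eigenvalues of $K(\hat f_n)$ in $\mathcal I$ equals the number of zeros of $\Delta$ in $\mathcal I$, with multiplicity. The corresponding spectral projector satisfies*
$$U^{\mathsf T}\Pi_{\mathcal I}U\to-\frac1{2\pi\imath}\oint\Gamma(I_5+\Lambda\Gamma)^{-1}\,d\zeta,$$
*where the contour is the circle with diameter $\mathcal I$.*

The upper-left $2\times2$ block of this limit gives the alignment of the eigenvectors with the classes. Every limit depends on $\hat f_n$ only through $(a_1,a_2,\nu)$. A learned kernel thus has the same isolated eigenvalues and alignments as any fixed kernel in $\mathcal V$ with that triple, even if the learning rule is given the true labels.

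## 4 Practical consequences: tuning binary kernels

Partition $(0,\infty)$ into consecutive intervals $I_1,\dots,I_d$ with $\mathbb P(|\xi|\in I_l)=1/d$. Let $\mathcal B_d$ be the family of binary look-up tables
$$f_\theta(t)=\theta_l\operatorname{sign}(t)\quad\text{for }|t|\in I_l,\qquad\theta\in\{\pm1\}^d .$$
These have $a_2=0$, $\nu=1$ and $a_1^2\le2/\pi$, with equality for the sign function.

Small tables gain nothing from tuning. Take $\mu_1=-\mu_2$, $\|\mu_1\|^2\to\rho$ and $E_a=0$. Then $\Delta=(\bar c+a_1(1+\rho)m)/(\bar c+a_1m)$. By Lemma 4 below, a zero outside the support requires
$$\frac{\bar c}{\rho^2}+\frac{\bar c\,(a_1^{-2}-1)}{(1+\rho)^2}<1,$$
which is the fixed-kernel threshold of [LCM21]. Hence no way of tuning $o(n)$ table entries improves on the threshold of the sign kernel.

Large tables create as many spurious eigenvalues as Theorem 1 allows. In the null model $H(f)=K(f)$ for every $f\in\mathcal B_d$.

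**Theorem 3.** *In the null model there is a constant $C$ such that, for any integer sequences $r\ge1$ and $d$ with $Crn\le d\le n^2$, almost surely, for all large $n$,*
$$\frac1C\sqrt{\frac d{rn}}\ \le\ \max_{f\in\mathcal B_d}\lambda_r(K(f))\ \le\ C\sqrt{\frac d{rn}} .$$

The supports of the measures $\mathcal L_f$ are uniformly bounded. Taking $r$ to be a small multiple of $d/n$ thus shows that the count in Theorem 1 is sharp. Taking $d\sim\beta n^2$, for any $\beta\in(0,1)$, shows that the condition $d=o(n^2)$ is sharp.

**Remark 1.** The condition $d=o(n)$ is also sharp. For every $\beta>0$ there are $\varepsilon>0$ and deterministic dictionaries of at most $e^{\beta n}$ binary kernels which, with probability tending to one in the null model, contain an $f$ with $\operatorname{Out}_\varepsilon(f)\ge1$. This is proved in Appendix D.

Spurious eigenvalues also arise from a standard learning rule. Given labels $y\in\{\pm1\}^n$, kernel-target alignment selects the $\hat f\in\mathcal B_d$ that maximizes $y^{\mathsf T}K(f)y$. We break ties by $\theta_l=1$.

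**Theorem 4 (overfitting transition).** *Consider the null model with $\bar c>1$, any deterministic labels $y$, and $d/n\to\beta\in(0,\infty)$. Put $\vartheta=\sqrt{4\beta/\pi}$ and let $v$ be a unit top eigenvector of $K(\hat f)$. Then, in probability, the parameters of $\hat f$ tend to $(0,0,1)$, and*
$$\sqrt c\,\lambda_1(K(\hat f))\to\begin{cases}2,&\beta\le\pi/4,\\ \vartheta+1/\vartheta,&\beta>\pi/4,\end{cases}\qquad\quad \frac{(v^{\mathsf T}y)^2}{n}\to\Big(1-\frac\pi{4\beta}\Big)_+ .$$

The triple $(0,0,1)$ predicts a semicircle with no isolated eigenvalue. Beyond $\pi n/4$ table entries, the top eigenvector nevertheless aligns with labels that are unrelated to the data.

## 5 Concluding remarks

Tuning an inner-product kernel has three regimes. With $o(n)$ parameters it only selects $(a_1,a_2,\nu)$. Between $n$ and $n^2$ parameters it can add order $d/n$ isolated eigenvalues while leaving the eigenvalue distribution unchanged. With order $n^2$ parameters it can change that distribution too.

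Our proofs use Gaussian data and kernels of at most linear growth. For step functions with learned thresholds, Theorem 2 allows $o(n/\log n)$ thresholds, and we have not removed the logarithm. The proof of Theorem 4 uses the Wishart density, so the exact transition for $\bar c\le1$ remains open.

## Appendix A. Preliminary estimates

In Appendices A and B, $f$ is deterministic, $\|f\|_*\le C_0$ and $H=H(f)$. Constants and $o(1)$ terms are uniform in $f$ and in the index sets.

### A.1 The event $\Omega$

For a class $a$, define scalars $\alpha_j,\tau_j\in\mathbb R$, with $\tau_j>0$, and unit vectors $q_j$ by
$$x_j^{\mathsf T}\big(\mu_a+(I+E_a)^{1/2}z\big)/\sqrt p=\alpha_j+\tau_jq_j^{\mathsf T}z,$$
and put $\rho_{jl}=q_j^{\mathsf T}q_l$. Split the $p$ canonical basis vectors, and separately the $n$ vectors $q_j$, into $O(1)$ fixed *groups* of at most $\kappa p$ vectors, where $\kappa$ is a small constant.

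For $T\subset[n]$, let $\Omega_T$ be the event that the following hold for both values of $a$ and all indices $j\ne l$ in $T$. Here $b$ is the class of $j$.

1. $|\phi_j|$, $\|M^{\mathsf T}z_j\|$ and $\sqrt p\,|\rho_{jl}|$ are at most $\log n$.
2. $|\alpha_j-\mu_a^{\mathsf T}(\mu_b+z_j)/\sqrt p|$ and $|\tau_j^2-1-(\phi_j+D_{ab})/\sqrt p|$ are at most $p^{-2/3}$.
3. $\|Z_T\|\le C\sqrt p$, and the Gram matrix of the union of any two groups, keeping only the $q_j$ with $j\in T$, has spectrum in $[1/2,2]$.
4. $\|\{\delta_{j\ne l}(\rho_{jl}^2-1/p)\}_{j,l\in T}\|\le p^{-1/5}$.

The event $\Omega_T$ depends only on the data in $T$, and it contains $\Omega:=\Omega_{[n]}$.

Almost surely $\Omega$ holds for large $n$. Items 1 and 2 follow from tail bounds for Gaussian linear and quadratic forms; the errors in item 2 are $O(p^{-3/4}\log n)$. Together with the bound on $\|Z_T\|$, they give
$$[q_j]_{j\in T}=(Z_T+MJ_T^{\mathsf T})/\sqrt p+o(1).\tag{2}$$
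The usual singular value bounds for Gaussian matrices then put each Gram matrix in item 3 within $O(\sqrt\kappa)+o(1)$ of the identity. For item 4, we have $\rho_{jl}^2=(z_j^{\mathsf T}z_l/p)^2+O(p^{-5/4}\log^2n)$, and the null kernel matrix of $t^2-1$ has almost surely bounded norm [FM19, Theorem 1.7].

### A.2 Columns of $H$

Fix $T$ and condition on data in $\Omega_T$. For $i\notin T$ put
$$w_i=\sqrt p\,(H_{ji})_{j\in T},\qquad\psi_i=(z_i,w_i).$$
The vectors $\psi_i$ are independent.

**Lemma 1.** *We have $\|\mathbb Ew_i\|=o(1)$, $\|\mathbb E\phi_iw_i\|=o(1)$ and $\mathbb E\psi_i\psi_i^{\mathsf T}=\Sigma+o(1)$, where*
$$\Sigma=\begin{pmatrix}I&a_1Z_T/\sqrt p\\ a_1Z_T^{\mathsf T}/\sqrt p&a_1^2Y_{TT}+\nu_1I\end{pmatrix}.$$

*Proof.* Let $i\in\mathcal C_a$ and $j\in\mathcal C_b$. As in [CS13], expand $f(\alpha_j+\tau_jt)=\sum_ka_{kj}P_k(t)$ in orthonormal Hermite polynomials. Then
$$(w_i)_j=\sum_ka_{kj}P_k(q_j^{\mathsf T}z_i)-\frac{a_1}{\sqrt p}\big(\mu_a^{\mathsf T}\mu_b+\mu_a^{\mathsf T}z_j+\mu_b^{\mathsf T}z_i\big)-\frac{a_2}{\sqrt{2p}}\big(D_{ab}+\phi_j+\phi_i\big).\tag{3}$$
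The quantities $a_{0j},a_{1j},a_{2j}$ and $\sum_ka_{kj}^2$ are smooth functions of $(\alpha_j,\tau_j^2)$ near $(0,1)$. Their derivatives are bounded uniformly in $f$, because the derivatives fall on the Gaussian density and $|f(t)|\le C_0(2+|t|)$. Hence, uniformly in $j$,
$$a_{1j}=a_1+o(1),\qquad a_{2j}=a_2+o(1),\qquad \sum_{k\ge1}a_{kj}^2=\nu+o(1),$$
$$a_{0j}=a_1\alpha_j+a_2(\tau_j^2-1)/\sqrt2+O(p^{-1}\log^2n).$$
By item 2, the entries of $\mathbb Ew_i$ are $O(p^{-2/3})$, which proves the first claim.

Next replace $\phi_i$ by $(\|z_i\|^2-p)/\sqrt p$, which differs from it by $o(1)$ in $L^2$. We treat the orthogonal chaos components of (3) in turn.

*Degree one.* By (2), this component is $(a_1Z_T/\sqrt p+o(1))^{\mathsf T}z_i$.

*Degree two.* Its $j$-th entry is $\langle a_{2j}q_jq_j^{\mathsf T}-a_2I/p,\ z_iz_i^{\mathsf T}-I\rangle/\sqrt2$. Its covariance matrix has entries
$$a_{2j}a_{2l}(\rho_{jl}^2-1/p)+(a_{2j}-a_2)(a_{2l}-a_2)/p,$$
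so it equals $a_2^2I+o(1)$ by item 4. Its covariance with $\phi_i$ has entries $\sqrt{2/p}\,(a_{2j}-a_2)$, so it has norm $o(1)$.

*Higher degrees.* The covariance has diagonal entries $\nu_1-a_2^2+o(1)$ and off-diagonal entries $O(|\rho_{jl}|^3)$. The off-diagonal row sums are $o(1)$ by item 1. ∎

For Lipschitz functions, concentration of the following kind appears in [LLC18]. Here $f$ need not be continuous.

**Lemma 2.** *Let $\psi=\psi_i-\mathbb E\psi_i$. For every vector $v$ and every matrix $A$ with $\|A\|\le1/C$,*
$$\log\mathbb Ee^{v^{\mathsf T}\psi}\le C\|v\|^2,\qquad \log\mathbb Ee^{\psi^{\mathsf T}A\psi-\mathbb E\psi^{\mathsf T}A\psi}\le C\|A\|_F^2 .$$

*Proof.* Any random vector $\chi$ that satisfies the first bound also satisfies
$$\log\mathbb Ee^{\|A\chi\|^2}\le C'\|A\|_F^2\qquad\text{for }\|A\|\le1/C'.\tag{4}$$
To see this, write $e^{\|A\chi\|^2}=\mathbb E_ge^{\sqrt2g^{\mathsf T}A\chi}$ with $g$ standard Gaussian.

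By (3), $\psi$ is a bounded linear image of the centered version of
$$\big(z_i,\ (f(\alpha_j+\tau_jq_j^{\mathsf T}z_i))_{j\in T},\ \phi_i\big).$$
Split this vector according to the groups. By Hölder's inequality, we may treat each of the $O(1)$ resulting terms separately. The variable $\phi_i$ is Lipschitz in $z_i$, hence sub-Gaussian. Once the first bound is known, a quadratic term involving $\phi_i$ is a product of two sub-Gaussian variables, with sub-exponential norm $O(\|A\|)$, which suffices.

It remains to treat the coordinates belonging to two groups. They have the form $h_j(g_j)$, where $\|h_j\|_*\le C$, $\mathbb Eh_j(g_j)=0$, and $g$ is centered Gaussian with covariance between $I/2$ and $2I$. Write $g=g'+g''/2$, with $g''$ standard Gaussian and independent of the Gaussian vector $g'$. Then
$$h_j(g_j)=\bar h_j(g'_j)+e_j,\qquad \bar h_j(g_j')=\mathbb E[h_j(g_j)\mid g'].$$
Given $g'$, the $e_j$ are independent and centered, and $|e_j|\le C(1+|g_j''|)$. Let $\omega_j(g'_j)$ be their conditional variances. Differentiating the density of $g_j''$ shows that $\bar h_j$ and $\omega_j$ are $C$-Lipschitz. So $\bar h$ is sub-Gaussian, and the first bound follows.

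For symmetric $A$, the centered quadratic form is the sum of four terms:
$$\big(\bar h^{\mathsf T}A\bar h-\mathbb E\bar h^{\mathsf T}A\bar h\big)+2\bar h^{\mathsf T}Ae+\Big(e^{\mathsf T}Ae-\sum_jA_{jj}\omega_j\Big)+\sum_jA_{jj}(\omega_j-\mathbb E\omega_j).$$

- For the first, use the Maurey–Pisier inequality $\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{\pi^2\|\nabla F\|^2/8}$, the bound $\|\nabla F\|\le C\|A\bar h\|$, and (4).
- For the second, integrate over $e$ and use (4).
- For the third, use the Hanson–Wright inequality for independent sub-Gaussian entries [RV13], given $g'$.
- The fourth is a $C\|A\|_F$-Lipschitz function of $g'$.

Hölder's inequality combines the four bounds. ∎

**Lemma 3.** *Let $S$ be disjoint from $T$, and put $s=|S|$ and $\Psi=[\psi_i]_{i\in S}$. Let $k\ge1$. In (a) and (b), probabilities are conditional on data in $\Omega_T$, and the matrices $A,Q$ may depend on those data.*

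*(a) If $\|A\|\le1$, then except with probability $e^{-ks}$,*
$$\sigma_k\Big(\tfrac1p\Psi^{\mathsf T}A\Psi-\tfrac1p\operatorname{tr}(A\Sigma)I\Big)\le C\sqrt{s/n}+o(1).$$

*(b) If $\|Q\|\le1$ and $Q$ has at most $\eta^2s$ columns, where $\eta\le1$, then except with probability $e^{-\eta^2ks}$,*
$$\sigma_k\Big(Q^{\mathsf T}\big(\tfrac1s\Psi\Psi^{\mathsf T}-\Sigma\big)Q\Big)\le C\eta+o(1).$$

*(c) For every $S\subset[n]$ and $t\ge0$,*
$$\mathbb P\Big(\Omega,\ \tfrac1k\|H_{SS}\|_{(k)}>C\big(\sqrt{s/n}+t\big)+o(1)\Big)\le e^{-t^2kn}.$$

*Proof.* For a $q\times q$ matrix $F$, the norm $\|F\|_{(k)}$ is the maximum of $\operatorname{tr}(O_1^{\mathsf T}FO_2)$ over $q\times k$ matrices $O_1,O_2$ of norm at most one. Up to a factor two, we may restrict each $O_i$ to a $1/4$-net. This leaves at most $81^{qk}$ pairs. Also, $\sigma_k(F)\le\|F\|_{(k)}/k$.

For (a) and (b) we must therefore control variables
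$$X=\sum_{i,i'\in S}B_{ii'}\psi_i^{\mathsf T}A\psi_{i'},\qquad\|A\|,\|B\|\le1 .$$
In (a), $B$ has rank at most $k$, and we put $N=nk$. In (b), $B=I$ and $A$ has rank at most $k$, and we put $N=sk$. In both cases $\|A\|_F^2\|B\|_F^2\le CN$. We claim that
$$\log\mathbb Ee^{t(X-\mathbb EX)}\le Ct^2N\qquad(|t|\le1/C).$$

Since $\|\mathbb E\Psi\|=o(\sqrt s)$, centering the $\psi_i$ produces linear terms with sub-Gaussian variance $o(sk)$. The centered terms with $i=i'$ are independent and are covered by Lemma 2. The sum over $i\ne i'$ is the average, over subsets $S'\subset S$, of four times the sum over $i\in S'$, $i'\notin S'$. Apply Jensen's inequality, integrate the vectors outside $S'$, and apply (4) to the stacked vectors in $S'$. This proves the claim.

It follows that, for $\eta\le1$, we have $X-\mathbb EX\le C\eta N$ except with probability $e^{-6\eta^2N}$. A union bound over the nets and Lemma 1 give (b). With $\eta=\sqrt{s/n}$ they give (a).

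For (c), the diagonal of $H$ is $o(1)$ on $\Omega$. The off-diagonal part of $H_{SS}$ is the average of the matrices $4H_{S',S\setminus S'}$, padded with zeros. Condition on the data in $S'$ and use $\Omega\subset\Omega_{S'}$. Lemmas 1–2 and the nets give, for every $u>0$,
$$\mathbb E\,\mathbf 1_\Omega\exp\big(u\|H_{S',S\setminus S'}\|_{(k)}\big)\le81^{sk}\exp\big(Cu^2k/n+o(1)uk\big).$$
Conclude by Jensen's and Markov's inequalities, with $u$ of order $n(\sqrt{s/n}+t)$. ∎

### A.3 Stability outside the support

**Lemma 4.** *Let $\lambda$ lie in a bounded set and at distance at least $\varepsilon$ from $\operatorname{supp}\mathcal L_f$, and let $m=m(\lambda)$. There is $\varepsilon'>0$, uniform over bounded parameters, such that $|m|$ and $|c+a_1m|$ lie in $[\varepsilon',1/\varepsilon']$ and*
$$1-m^2\Big(\frac{a_1^2c}{(c+a_1m)^2}+\frac{\nu_1}c\Big)\ge\varepsilon'.\tag{5}$$
*Moreover, $\lambda$ remains at distance at least $2\varepsilon'$ from the support when $(a_1,\nu,c)$ are changed by at most $\varepsilon'$.*

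*Proof.* We have $|m|\le1/\varepsilon$ and $0<m'\le\varepsilon^{-2}$. Equation (1) gives
$$-(c+a_1m)(1+\lambda m+\nu_1m^2/c)=a_1^2m^2,\tag{6}$$
so neither $m$ nor $c+a_1m$ can be small. Differentiating (1) shows that the left side of (5) equals $m^2/m'$, which proves (5).

Equation (1) expresses $\zeta$ as a function of $m$. This function is holomorphic and bounded on a disc of fixed radius about $m(\lambda)$, and its derivative at the center is at least $\varepsilon^2$. After a small change of parameters, it still has a holomorphic inverse on a fixed disc about $\lambda$. This inverse is real and increasing on the real axis, so it maps the upper half-disc into $\mathbb C^+$. By uniqueness in (1), it is the new Stieltjes transform. The new measure therefore has no mass in that disc. ∎

## Appendix B. Proof of Proposition 1

Let $\delta$ be a small constant with $1/\delta$ an integer. Partition $[n]$ into $1/\delta$ blocks of size $s=\delta n+O(1)$. For a block $S$ with complement $T$, put
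$$W=H_{TS},\qquad V=Y_{TS},\qquad R_T=(H_{TT}-\zeta)^{-1}.$$
For an integer $0\le r\le n$, write $O_r(\eta)$ for the sum of a matrix of norm $O(\eta)$ and a matrix of rank at most $Cr$. Implied constants may depend on $\varepsilon$ and $\zeta$, but not on $\delta$. The rates $\gamma$ may depend on $\delta$.

Let $A$ be a matrix of bounded norm determined by the data in $T$. By Lemma 3 with $k=r+1$, each of the following estimates fails on $\Omega$ with probability at most $e^{-\gamma(r+1)n}$:
$$\begin{gathered}W^{\mathsf T}AW=\tfrac1p\operatorname{tr}\big(A(a_1^2Y_{TT}+\nu_1I)\big)I+O_r(\sqrt\delta),\qquad V^{\mathsf T}AW=\tfrac{a_1}p\operatorname{tr}(AY_{TT})I+O_r(\sqrt\delta),\\ Y_{SS}=I+O_r(\sqrt\delta),\qquad H_{SS}=O_r(\sqrt\delta),\qquad W=O_r(1).\end{gathered}\tag{7}$$
We use a number of such estimates that depends on $\delta$ but not on $n$.

### Part (i)

Take $r=\lfloor\delta^2n\rfloor$, and put $g=\frac1n\operatorname{tr}R$ and $\tilde g=\frac1n\operatorname{tr}YR$. The matrix $R-(R_T\oplus0)$ has rank at most $s$. Replacing $R$ by $R_T\oplus0$ thus changes $g$ and $\tilde g$ by $O(\delta/\operatorname{Im}\zeta)$.

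The Schur complement formulas read
$$(H_{SS}-\zeta-W^{\mathsf T}R_TW)R_{SS}=I,\qquad (YR)_{SS}=(Y_{SS}-V^{\mathsf T}R_TW)R_{SS}.\tag{8}$$
With (7), they give
$$I+\Big(\zeta+\frac{a_1^2\tilde g+\nu_1g}c\Big)R_{SS}=O_r(\sqrt\delta),\qquad (YR)_{SS}-\Big(1-\frac{a_1\tilde g}c\Big)R_{SS}=O_r(\sqrt\delta).$$
The left sides have bounded norm, so their traces are $O(s\sqrt\delta+r)$. Summing over the blocks gives
$$1+g\Big(\zeta+\frac{a_1^2\tilde g+\nu_1g}c\Big)=O(\sqrt\delta),\qquad \tilde g\Big(1+\frac{a_1g}c\Big)-g=O(\sqrt\delta).$$
Here $g$, $\tilde g$ and the parameters range over a compact set, and $\operatorname{Im}g\ge0$. An exact solution of this system has $g\ne0$ and $c+a_1g\ne0$, so it solves (1). It cannot have $g$ real, so it equals $(m,\tilde m)$. By compactness, (i) follows once $\delta$ is small.

The same proof applies to $H_{TT}$ on $\Omega_T$, with $p/|T|$ in place of $c$.

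### Part (ii)

We show that $\operatorname{Out}_\varepsilon(f)\le C_\delta r$ on $\Omega$, except with probability $e^{-\gamma(r+1)n}$. Choosing $r=\lceil k/C_\delta\rceil-1$ then proves (ii).

By Lemma 3(c) with $S=[n]$, at most $r$ eigenvalues lie outside a fixed bounded interval. It thus suffices to bound the number of eigenvalues in $[\lambda-\delta,\lambda+\delta]$, for the finitely many $\lambda\in\delta\mathbb Z$ in that interval at distance at least $\varepsilon/2$ from the support. Fix such a $\lambda$, write $m=m(\lambda)$, and take $\varepsilon'$ from Lemma 4.

**The reduced resolvent.** Let $\Pi$ be the spectral projector of $H_{TT}$ on $[\lambda-\varepsilon',\lambda+\varepsilon']$. Let $\bar R$ equal $(H_{TT}-\lambda)^{-1}$ on $\ker\Pi$ and zero on the range of $\Pi$. Then $\|\bar R\|\le1/\varepsilon'$.

Cover $[\lambda-\varepsilon',\lambda+\varepsilon']$ by $O(1/\eta)$ intervals of length $\eta=\delta^3$. Apply (i) to $H_{TT}$ at height $\eta$ and with accuracy $\eta$. By the last assertion of Lemma 4, each interval contains $O(\eta^2n)$ eigenvalues. Hence
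$$\operatorname{rank}\Pi\le\delta^2n/4 .$$
Next compare $\bar R$ with $R_T(\lambda+\imath\sqrt\delta)$, and then with $R(\lambda+\imath\sqrt\delta)$. Using (i) again, we get
$$\tfrac1n\operatorname{tr}\bar R=m+O(\sqrt\delta),\qquad\tfrac1n\operatorname{tr}Y_{TT}\bar R=\tilde m+O(\sqrt\delta).$$
These statements fail on $\Omega$ with probability at most $e^{-\gamma n^2}$. By (7) and (1), they imply
$$\lambda+W^{\mathsf T}\bar RW-H_{SS}=-\frac1mI+O_r(\sqrt\delta),\qquad Y_{SS}-V^{\mathsf T}\bar RW=\frac c{c+a_1m}I+O_r(\sqrt\delta).\tag{9}$$

The vectors $(0,u)$ and $(Z_Tu/\sqrt p,0)$, with $u$ in the range of $\Pi$, span a space of dimension at most $\delta s$. This space is determined by the data in $T$. Apply Lemma 3(b) to it with $\eta=\sqrt\delta$. For all $u$ with $\|u\|\le1$ in a subspace of the range of $\Pi$ of codimension $O(r)$, we obtain
$$\begin{aligned}\|W^{\mathsf T}u\|^2&=\tfrac sp\big(a_1^2u^{\mathsf T}Y_{TT}u+\nu_1\|u\|^2\big)+O(\delta^{3/2}),\\ \langle V^{\mathsf T}u,W^{\mathsf T}u\rangle&=\tfrac spa_1u^{\mathsf T}Y_{TT}u+O(\delta^{3/2}),\qquad\|V^{\mathsf T}u\|^2=O(\delta).\end{aligned}\tag{10}$$

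**An approximate eigenvector.** Suppose that $H$ has more than $C'r/\delta$ eigenvalues in $[\lambda-\delta,\lambda+\delta]$, with $C'$ large. For $v$ in the span of their eigenvectors, put $e=(H-\lambda)v$ and, for each block, $u=\Pi v_T$.

The vectors $v_S$, $u$ and $\bar Re_T$ are linear in $v$. We require that the low-rank errors in (7) and (9) annihilate the vectors to which they are applied below, and that (10) applies to $u$. This is $O(r)$ linear conditions per block. Hence some unit vector $v$ satisfies them for all blocks, and it has $\|e\|\le\delta$.

The rows of $(H-\lambda)v=e$ indexed by $T$ give
$$v_T=u-\bar RWv_S+\bar Re_T.\tag{11}$$
Substituting this in the rows indexed by $S$ and using (9), we find
$$W^{\mathsf T}u=-v_S/m+O(\sqrt\delta\,\|v_S\|+\delta).$$
By (10), $\|W^{\mathsf T}u\|=O(\sqrt\delta)$. Therefore
$$\|v_S\|=O(\sqrt\delta),\qquad v_S=-mW^{\mathsf T}u+O(\delta),\qquad\|v_T-u\|=O(\sqrt\delta).$$

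**Two identities.** Put $\chi=v^{\mathsf T}Yv$. By (10),
$$\|v_S\|^2=m^2\tfrac sp(a_1^2\chi+\nu_1)+O(\delta^{3/2}).$$
Summing over the blocks gives
$$1=\frac{m^2}c(a_1^2\chi+\nu_1)+O(\sqrt\delta).\tag{12}$$
Next, (11) and (9) give $(Yv)_S=V^{\mathsf T}u+\frac c{c+a_1m}v_S+O(\delta)$. Take the inner product with $v_S$, use (10), and sum over the blocks:
$$\chi=-\frac{a_1m}c\chi+\frac c{c+a_1m}+O(\sqrt\delta).$$
Thus $\chi=c^2/(c+a_1m)^2+O(\sqrt\delta)$. Inserting this in (12) contradicts (5) when $\delta$ is small. This proves (ii).

### Part (iii)

Take $r=0$, and put $Q=RU$, $Q'=R_TU_T$ and $\Gamma_n=U^{\mathsf T}Q$. The equation $(H-\zeta)Q=U$ gives
$$Q_T=Q'-R_TWQ_S,\qquad Q_S=R_{SS}(U_S-W^{\mathsf T}Q').$$
By (i), (7) and (8), $R_{SS}=mI+O(\sqrt\delta)$.

The rows of $\sqrt p\,U$ are independent and sub-Gaussian, and $\mathbb E\phi_i^2\to2$. By Bernstein's inequality, except with probability $e^{-\gamma n}$,
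$$U^{\mathsf T}U=\tfrac1c\operatorname{diag}(n_1/n,\ n_2/n,\ M^{\mathsf T}M,\ 2)+O(\delta),\qquad\|U_S\|=O(\sqrt\delta).$$
Condition on data in $\Omega_T$ with $\|U_T\|\le C$. Lemmas 1–2 and Bernstein's inequality give, again except with probability $e^{-\gamma n}$,
$$\|W^{\mathsf T}Q'\|=O(\sqrt\delta),\qquad U_S^{\mathsf T}W^{\mathsf T}Q'=\tfrac spa_1\Pi_0U_T^{\mathsf T}Q'+O(\delta^{3/2}),$$
where $\Pi_0=\operatorname{diag}(0,0,1,1,0)$. In particular $U_T^{\mathsf T}Q'=\Gamma_n+O(\sqrt\delta)$. Summing $U_S^{\mathsf T}Q_S$ over the blocks yields
$$\Big(I+\frac{a_1m}c\Pi_0\Big)\Gamma_n=mU^{\mathsf T}U+O(\sqrt\delta).$$
Identity (6), with $\zeta$ in place of $\lambda$, bounds $|c+a_1m|$ from below. Hence $\Gamma_n=\Gamma+O(\sqrt\delta)$. ∎

## Appendix C. Proofs of Theorems 1 and 2

**A uniform norm bound.** We may assume $d\le n^2$, since otherwise the first claim of Theorem 1 is trivial. In each subspace of Assumption 2, take a $1/2$-net of the unit ball for $\|\cdot\|_*$. These nets have at most $e^d5^d\le e^{3d}$ points in total. Apply Lemma 3(c) to each point, with $S=[n]$ and $t^2=(n+3d)/(kn)$. By linearity of $H$ and the Borel–Cantelli lemma, almost surely for large $n$,
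$$\|H(f)\|_{(k)}\le Ck\Big(1+\sqrt{\frac d{kn}}\Big)\|f\|_*\tag{13}$$
for all $k\le n$ and all $f$ in these subspaces.

**Proof of Theorem 1.** Fix a small $\eta>0$. Take $\eta$-nets of the balls of radius $C_0$ in the same subspaces, with at most $e^{C_\eta d}$ points in total. Apply Proposition 1(ii) with $k=\lfloor 2C_\eta d/(\gamma n)\rfloor+1$. The union bound is at most $e^{-\gamma n/2}$. So, almost surely for large $n$, every net point $f'$ has
$$\operatorname{Out}_\varepsilon(f')\le2C_\eta d/(\gamma n).$$

Let $f\in\mathcal F_n$, and let $f'$ be a net point in the same subspace with $\|f-f'\|_*\le\eta$. By (13) with $k=\lceil d/n\rceil$, the difference $H(f)-H(f')$ is a matrix of norm $O(\eta)$ plus a matrix of rank at most $d/n$. The parameters of $f$ and $f'$ differ by $O(\eta)$. For small $\eta$, Lemma 4 therefore places $\operatorname{supp}\mathcal L_{f'}$ within distance $\varepsilon$ of $\operatorname{supp}\mathcal L_f$.

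The complement of the $3\varepsilon$-neighborhood of $\operatorname{supp}\mathcal L_f$ consists of $O(1+1/\varepsilon)$ intervals. Weyl's inequalities, applied in each of them, give $\operatorname{Out}_{3\varepsilon}(f)\le C_\varepsilon d/n$.

If $d=o(n^2)$, the estimate in Proposition 1(i) holds at all net points simultaneously. By (13) with $k=n$, the normalized resolvent traces of $H(f)$ and $H(f')$ differ by $O(\eta)$. Also, $m$ is continuous in the parameters, and $K-H$ has bounded rank. This proves the second claim. ∎

**Proof of Theorem 2.** When $d=o(n)$, the estimate in Proposition 1(iii) holds at all net points simultaneously. Moreover, (13) gives $\|H(f)-H(f')\|=O(\eta)$, and $\|U\|=O(1)$ almost surely. Thus, almost surely,
$$\sup_{f\in\mathcal F_n}\|U^{\mathsf T}RU-\Gamma\|\to0$$
for all $\zeta$ in a countable dense subset of $\mathbb C^+$.

Along the subsequence, Theorem 1 and Lemma 4 show that the spectrum of $H(\hat f_n)$ eventually lies in any given neighborhood of $\operatorname{supp}\mathcal L$. By Vitali's theorem, $\Gamma_n=U^{\mathsf T}RU$ converges to $\Gamma$ locally uniformly on $\mathbb C\setminus\operatorname{supp}\mathcal L$. As in [BGN11], we now use the identities
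$$\frac{\det(K-\zeta)}{\det(H-\zeta)}=\det(I+\Lambda\Gamma_n),\qquad U^{\mathsf T}(K-\zeta)^{-1}U=\Gamma_n(I+\Lambda\Gamma_n)^{-1}.$$
By Hurwitz's theorem, the first shows that the zeros of $\Delta$ are real and gives the eigenvalue count. By Cauchy's formula, the second gives the limit of the projector. ∎

## Appendix D. Proofs of Theorem 3 and Remark 1

In Appendices D and E we work in the null model. Let $N=\binom n2$, and for a pair $e=\{i,j\}$ put $G_e=x_i^{\mathsf T}x_j/\sqrt p$. We use the following fact.

$(\ast)$ For distinct pairs $e,e'$, condition on their common point, or on one point of each if they are disjoint. Then $G_e$ and $G_{e'}$ are independent centered Gaussians. Their variances are $1+O(n^{-1/3})$, except with probability $e^{-\gamma n^{1/3}}$.

**Occupation of the intervals.** Let $N_l$ count the pairs with $|G_e|\in I_l$. If $\varphi_\sigma$ is the density of $\sigma\xi$, the Cauchy–Schwarz inequality gives
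$$\sum_l\mathbb P(|\sigma\xi|\in I_l)^2\le\frac1d\int\frac{\varphi_\sigma^2}{\varphi_1}.$$
By $(\ast)$, two distinct pairs therefore fall in the same interval with probability at most $C/d$. So $\mathbb E\sum_lN_l^2\le C_1N^2/d$.

Put $q=2C_1N/d$ and $F=\sum_l\min(N_l,q)$. Since $\min(x,q)\ge x-x^2/q$, we have $\mathbb EF\ge N/2$. Changing one data point changes $F$ by at most $n$. The bounded differences inequality thus gives $F\ge N/4$, except with probability $e^{-\gamma n}$. In that case
$$\sum_l\sqrt{N_l}\ge F/\sqrt q\ge n\sqrt d/C .$$

**Proof of Theorem 3.** The upper bound follows from (13). For the lower bound, fix such data and write $K(f_\theta)=\sum_l\theta_lA_l$. Each $A_l$ has zero diagonal, and $\|A_l\|_F^2=2N_l/p$.

Let $X$ be an auxiliary $n\times k$ standard Gaussian matrix, with $k\le n$. The $L^1$ and $L^2$ norms of a Gaussian quadratic form are comparable, so
$$\mathbb E_X\max_\theta\operatorname{tr}\big(X^{\mathsf T}K(f_\theta)X\big)=\sum_l\mathbb E_X\big|\operatorname{tr}X^{\mathsf T}A_lX\big|\ge\frac{\sqrt k}C\sum_l\|A_l\|_F\ge\frac{\sqrt{knd}}{C'} .$$
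On the other hand, $\operatorname{tr}(X^{\mathsf T}KX)\le\|X\|^2\sum_{i\le k}\lambda_i(K)_+$ and $\mathbb E\|X\|^2\le Cn$. Hence some $\theta$ satisfies
$$\sum_{i\le k}\lambda_i(K(f_\theta))_+\ge\sqrt{kd/n}\,/C .$$
By (13), the first $r$ terms contribute at most $C\sqrt{rd/n}$. Take $k=Lr$ for a large constant $L$; the hypothesis on $r$ ensures that $k\le n$. The remaining terms then sum to at least $\sqrt{kd/n}/(2C)$, and each is at most $\lambda_r(K(f_\theta))_+$. This gives the lower bound. ∎

**Proof of Remark 1.** Draw $\lfloor e^{\beta n}\rfloor$ tables independently and uniformly from $\mathcal B_{n^5}$. By Hoeffding's inequality, with probability tending to one all of them have $|a_1|\le1/n$. By the collision bound above, with probability tending to one the $|G_e|$ lie in distinct intervals. Given such data, the kernel matrices are independent Wigner matrices with symmetric sign entries.

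By [GH20], the quantity $\sqrt c\,\lambda_1$ for such a matrix satisfies a large deviation principle at speed $n$. Its rate function is continuous on $[2,\infty)$ and vanishes at $2$. So, for some $\varepsilon_0>0$, each matrix has $\sqrt c\,\lambda_1>2+\varepsilon_0$ with probability at least $e^{-\beta n/2}$. With probability tending to one, at least one matrix does. By Lemma 4 this eigenvalue is an outlier. Fubini's theorem then provides a deterministic dictionary. ∎

## Appendix E. Proof of Theorem 4

Replacing $x_i$ by $y_ix_i$, we may assume $y=\mathbf 1$. Let $N_l^\pm$ count the pairs with $\pm G_e\in I_l$. The fitted table is
$$\hat\theta_l=\operatorname{sign}T_l,\qquad T_l=N_l^+-N_l^- .$$

### Step 1: resampling at a fine scale

Starting from the origin, group the intervals into *windows* of $\omega=\lfloor n^{1/10}\rfloor$ consecutive intervals. Keep the first $\lfloor d(1-n^{-1/10})/\omega\rfloor$ windows and call the rest the *tail*. The windows lie in $[0,\sqrt{\log n}]$, and the Gaussian density on them is at least $n^{-1/10}/C$. Their lengths are therefore at most $h=Cn^{-4/5}$.

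Let $\mathcal G$ record the norms $\|x_i\|$, the entries $G_e$ whose absolute value is in the tail, and the sign and window of every other entry. Define a second law $\mathbb Q$ as follows. The law of $\mathcal G$ is unchanged. Given $\mathcal G$, the other entries are independent standard Gaussians conditioned on their signed windows.

Under $\mathbb P$, the Gram matrix $\mathsf W=\{x_i^{\mathsf T}x_j\}$ is Wishart. Given its diagonal, it has density proportional to $(\det\mathsf W)^{(p-n-1)/2}\mathbf 1_{\mathsf W\succ0}$, and the square root of this density is $C^1$ for large $n$. The logarithmic derivative of the conditional density $d\mathbb P/d\mathbb Q$ with respect to $G_e$ is
$$(p-n-1)\sqrt p\,(\mathsf W^{-1})_{ij}+G_e .$$

On each window the Gaussian density varies by a bounded factor. Given $\mathcal G$, the product measure $\mathbb Q$ therefore satisfies a logarithmic Sobolev inequality with constant $Ch^2$. Since $\bar c>1$, the inverse Wishart moment formula gives
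$$\mathbb E\operatorname{tr}\mathsf W^{-2}=\frac{n(p-1)}{(p-n)(p-n-1)(p-n-3)}=O(1/n).$$
Consequently
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le Ch^2\big(p^3\,\mathbb E\operatorname{tr}\mathsf W^{-2}+n^2\big)=O(n^{2/5}).$$
The inequality $\mathbb P(A)\log(1/\mathbb Q(A))\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2$ now yields
$$\mathbb Q(A)\le e^{-\sqrt n}\quad\Longrightarrow\quad\mathbb P(A)\to0.\tag{14}$$

### Step 2: the fit within one window

Let $N_w^\pm$ count the pairs of each sign in a window $w$, and let $N_w=N_w^++N_w^-$. All limits in this step are in $\mathbb Q$-probability, uniformly in $w$.

By $(\ast)$ and Chebyshev's inequality, $N_w/(\omega N/d)\to1$. Invariance under $x_i\mapsto-x_i$ gives $\mathbb E(N_w^+-N_w^-)^2=\mathbb EN_w$.

Given $\mathcal G$, each pair in $w$ chooses one of its $\omega$ intervals uniformly and independently. Thus $T_l/\sqrt{N/d}$ has conditional mean tending to $0$ and conditional variance tending to $1$. For distinct intervals, the conditional covariance tends to $0$. Since $N/d\to\infty$, the central limit theorem shows that any two of these variables converge to independent standard Gaussians. Their second moments are bounded. Truncation and Chebyshev's inequality therefore give
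$$\frac1\omega\sum_{l\in w}\hat\theta_l\to0,\qquad\frac1\omega\sum_{l\in w}\frac{|T_l|}{\sqrt{N/d}}\to\sqrt{\frac2\pi},\qquad\sum_{l\in w}\Big|\frac{N_l^\pm}{N_w^\pm}-\frac1\omega\Big|\to0 .$$

Define $b_w$ and $g_w$ so that $b_w\pm g_w$ is the average of $\hat f(G_e)$ over the pairs of sign $\pm$ in $w$. The first and third limits give $g_w\to0$. Moreover,
$$N_wb_w+(N_w^+-N_w^-)g_w=\sum_{l\in w}|T_l| .$$
The second limit then gives $b_w\sim\sqrt{2d/(\pi N)}$, that is, $\sqrt n\,b_w\to\vartheta$.

Choose $\eta_n\to0$ slowly. Call $w$ *good* if $N_w^\pm>0$ and
$$|g_w|+|\sqrt n\,b_w-\vartheta|+\Big|\frac1\omega\sum_{l\in w}\hat\theta_l\Big|\le\eta_n,$$
and *bad* otherwise. The $\mathbb Q$-conditional expectation, given $\mathcal G$, of the fraction of bad windows tends to zero in probability. This also holds under $\mathbb P$, because that expectation is a function of $\mathcal G$.

Under $\mathbb Q$ the windows are independent given $\mathcal G$. By Hoeffding's inequality, the fraction of bad windows exceeds its conditional expectation by $n^{-1/10}$ with probability at most $e^{-\gamma n^{7/10}}$. By (14), this fraction tends to zero in $\mathbb P$-probability. Since the windows have vanishing length and $\hat\theta$ has vanishing average on each good window, it follows that $a_1(\hat f)\to0$.

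### Step 3: removing the mean

Let $f_0$ equal $\hat f$ on the tail and the bad windows, and zero elsewhere. Let $f_1(t)=g_w\operatorname{sign}(t)$ when $|t|$ lies in a good window $w$, and zero elsewhere. Both functions are odd and bounded by one, and their variances $\nu$ tend to zero.

With probability tending to one, both belong to deterministic families with $o(n)$ parameters. Indeed, there are at most $2^{d/\omega}$ choices of bad windows, $f_0$ has $o(n)$ free values for each choice, and $f_1$ has at most $d/\omega$ free values. Theorem 1 gives
$$\|K(f_0)\|+\|K(f_1)\|\to0$$
in $\mathbb P$-probability. Call a pair good if it lies in a good window. The row norms of $K(f_0)$ tend to zero uniformly, so every index belongs to $o(n)$ pairs that are not good.

For a good pair $e$ in the window $w$, put $\Xi_e=\hat f(G_e)-b_w-g_w\operatorname{sign}G_e$. Set all other entries of the symmetric matrix $\Xi$ to zero. Bounding the error in the $b_w$ term by its Frobenius norm, we obtain
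$$\sqrt c\,K(\hat f)=\frac{\Xi}{\sqrt n}+\frac\vartheta n\mathbf 1\mathbf 1^{\mathsf T}+o_{\mathbb P}(1).\tag{15}$$

### Step 4: comparison with a Wigner matrix

Under $\mathbb Q$, condition on $\mathcal G$ and on all the counts $N_l^\pm$. This determines $\hat\theta$, the numbers $b_w,g_w$ and the set of good pairs. By Step 3, we need only consider values for which every index belongs to $o(n)$ pairs that are not good.

In each signed good window, the values $\hat f(G_e)=\pm1$ are uniformly arranged subject to their sum, independently of the other signed windows. This is the law of *independent* signs with means $b_w\pm g_w$, conditioned on each sum being equal to its mean. An integer mean of a binomial law is a mode. The conditioning event therefore has probability at least
$$(N+1)^{-2d/\omega}=e^{-o(n)} .$$

In the independent model, couple $\Xi$ entry by entry with a Wigner matrix $\Xi'$ of symmetric signs. The entries of $\Xi-\Xi'$ above the diagonal are independent, centered and bounded, and their variances sum to $o(n)$ in every row. For a matrix $A$ with independent centered entries, [Lat05] gives
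$$\mathbb E\|A\|\le C\Big(\max_i\Big(\sum_j\mathbb EA_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EA_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EA_{ij}^4\Big)^{1/4}\Big).$$
Applied to the upper triangle, this gives $\mathbb E\|\Xi-\Xi'\|=o(\sqrt n)$.

By [CDF09], for every $t>0$,
$$\lambda_1\Big(\frac{\Xi'}{\sqrt n}+\frac tn\mathbf 1\mathbf 1^{\mathsf T}\Big)\to\ell(t)=\begin{cases}2,&t\le1,\\ t+1/t,&t>1.\end{cases}$$
The same limit thus holds for $\Xi$ in the independent model. The largest eigenvalue is a convex, $O(n^{-1/2})$-Lipschitz function of bounded independent entries. By Talagrand's inequality, any fixed deviation from $\ell(t)$ has probability at most $e^{-\gamma n}$. This bound survives the conditioning, which costs a factor $e^{o(n)}$. By (14), the convergence then holds in $\mathbb P$-probability.

With (15), we conclude that for every $t>0$,
$$\lambda_1\Big(\sqrt c\,K(\hat f)+\frac{t-\vartheta}n\mathbf 1\mathbf 1^{\mathsf T}\Big)\to\ell(t)$$
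in probability. Taking $t=\vartheta$ gives the limit of the eigenvalue. The left side is convex in $t$, and $(v^{\mathsf T}\mathbf 1)^2/n$ is a subgradient at $t=\vartheta$. Since $\ell$ is differentiable, this subgradient converges to $\ell'(\vartheta)=(1-\pi/(4\beta))_+$. ∎
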